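\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Reg}{\mathcal{R}}
\newcommand{\x}{\bm{x}}
\newcommand{\z}{\bm{z}}
\newcommand{\w}{\bm{w}}
\newcommand{\va}{\bm{a}}
\newcommand{\vb}{\bm{b}}
\newcommand{\al}{\bm{\alpha}}
\newcommand{\be}{\bm{\beta}}
\newcommand{\para}{\bm{\theta}}
\newcommand{\bS}{\bm{S}}
\newcommand{\bA}{\bm{A}}
\newcommand{\bB}{\bm{B}}
\newcommand{\bI}{\bm{I}}
\newcommand{\dd}{\widetilde{d}}
\newcommand{\clip}{\operatorname{clip}}

\begin{document}

\begin{center}
{\bf\Large Bracketing the Optimal Price Gives a Short Proof of\\[.3em]
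Dimension-Free Regret in Contextual Dynamic Pricing}\\[1.2em]
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Chai, Duan, Fan and Wang introduced a localized explore-then-commit (LetC) algorithm for contextual pricing with linear demand. They proved that its regret is $O(\sqrt T\log T)$, uniformly in the dimension $d$, once $T\gtrsim d^4\log^2T$, and they gave a general bound for shorter horizons. We give a short proof of both theorems, with the same algorithm, assumptions, tuning and conclusions. In each exploration stage, the two candidate prices lie on opposite sides of the optimal price, with high probability. Since an affine function attains its extremes over an interval at the endpoints, this bounds all eigenvalues of the design at once. One lemma, applied twice, then gives the regret bounds. We also recover their minimax lower bound by a two-point argument, without the condition $T>d^6$.
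\end{abstract}

\section{Introduction}

A seller who personalizes prices has to learn how demand depends on both the price and the customer, and each price experiment costs revenue. One expects this cost to grow with the number $d$ of covariates. \citet{CDFW} showed that it need not. With linear demand and sufficiently diverse covariates, their LetC algorithm has regret of order $\sqrt T\log T$ over long horizons $T$, whatever the dimension.

Their proof treats the stages of the algorithm separately. Its hardest part is a spectral analysis of the empirical design matrix of the second stage, with different arguments for large and small eigenvalues. In this work we avoid that analysis. Both exploration stages are instances of one \emph{bracketing experiment}, in which a fair coin chooses between two prices that enclose the optimal one. Such an experiment carries at least half the information of the optimal policy in every direction, while the gap between the prices supplies information in the directions that the optimal policy misses.

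\paragraph{Our contributions}
\begin{enumerate}
\item We bound the error of the price learned from any bracketing experiment (Lemma~\ref{lem:bracket}). The only random-matrix input is the textbook bound for a sub-Gaussian sample covariance, whose short proof we recall.
\item We deduce the dimension-free bound and the general bound of \citet[Theorems 1 and 2]{CDFW} from one calculation, with high probability and in expectation.
\item Independently, we reprove their lower bound (their Theorem 3) using two parameter values in place of the multivariate van Trees inequality.
\end{enumerate}

\paragraph{Related works}
The demand model is due to \citet{BK}. The algorithm, the degenerate dimension, the critical inequality and the three theorems are due to \citet{CDFW}, and we know of no other proof of their upper bounds. We invoke none of their lemmas. Section~\ref{sec:bracket} lists the ideas of theirs that we keep.

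It is well known that price dispersion bounds the \emph{smallest} eigenvalue of the design; see \citet{KZ} and, with contexts, \citet{WZ} and \citet{XW}. In particular, the second inequality in \eqref{eq:two} appears in essentially this form in \citet{XW}, who obtain regret $O(\sqrt{dT\log T})$ in a related model. The first inequality in \eqref{eq:two} applies, context by context, a classical fact of optimal design: for fitting a line, equal weights on the endpoints of an interval give standardized prediction variance at most $2$ throughout the interval \citep[cf.][]{KW}. Our lower bound follows the uninformative-price method of \citet{BR}, along the direction identified by \citet{CDFW}.

\paragraph{Paper organization}
Sections~\ref{sec:setup} and~\ref{sec:alg} recall the model and the algorithm. Section~\ref{sec:main} states the theorems and the bracketing lemma, and Section~\ref{sec:con} concludes. Appendix~\ref{app:ub} proves the upper bounds, Appendix~\ref{app:lb} proves the lower bound, and Appendix~\ref{app:tech} records two standard tools.

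\paragraph{Notation}
Throughout, $T\ge3$ and $L:=\log T$. Constants are positive and depend only on the noise level $\sigma$ and the constants in the assumptions in force, never on $d$ or $T$. The letters $c,C$ may denote different constants at each use. We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, $\preceq$ for the semidefinite order, and $\lambda_k(\cdot)$ for the $k$-th largest eigenvalue. The norm $\|\x\|_{\psi_2}$ is the least $K$ such that $\E\exp\{(\va^\top\x)^2/K^2\}\le2$ for all unit vectors $\va$.

\section{Problem set-up}\label{sec:setup}

\paragraph{Contextual linear demand model:}
In round $t$, a context $\x_t$ is drawn from a distribution $\mu$ on $\X\subseteq\R^d$. The seller sees it, posts a price $p_t\in[\ell,u]$, and records the demand
\[
D_t=\x_t^\top\al^\star+p_t\,\x_t^\top\be^\star+\varepsilon_t=\z_t^\top\para^\star+\varepsilon_t,
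\qquad \z_t:=(\x_t,\,p_t\x_t)\in\R^{2d}.
\]
The parameter $\para^\star=(\al^\star,\be^\star)$ is unknown. The pairs $(\x_t,\varepsilon_t)$ are independent over $t$, and $\E[e^{s\varepsilon_t}\mid\x_t]\le e^{\sigma^2s^2/2}$ for all $s\in\R$.

\paragraph{Optimal pricing policy:}
Under a parameter $\para=(\al,\be)$ with $\x^\top\be<0$, the expected revenue $p\,(\x^\top\al+p\,\x^\top\be)$ is maximized at
\[
p(\x;\para):=-\frac{\x^\top\al}{2\,\x^\top\be}.
\]
We use this formula whenever $\x^\top\be\neq0$, and any fixed value otherwise. Put $p^\star(\x):=p(\x;\para^\star)$.

\paragraph{Regret:}
Completing the square, the total expected revenue lost relative to $p^\star$ is
\begin{equation}\label{eq:regret}
\Reg(T)=\Reg(T;\para^\star)=\sum_{t=1}^T(-\x_t^\top\be^\star)\,\{p_t-p^\star(\x_t)\}^2 .
\end{equation}

\section{The localized explore-then-commit algorithm}\label{sec:alg}

LetC takes two stage lengths $T_1,T_2$ and a perturbation size $\eta>0$. Let $\xi_1,\xi_2,\ldots$ be independent uniform signs, independent of the contexts and the noise. Let $\clip$ denote projection onto $[\ell,u]$.

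\paragraph{Stage 1: Burn-in exploration.}
For $T_1$ rounds, post $u$ if $\xi_t=1$ and $\ell$ otherwise. Regress $D_t$ on $\z_t$ by least squares to get $\widetilde\para$, and set $\widetilde p(\x):=p(\x;\widetilde\para)$.

\paragraph{Stage 2: Localized exploration.}
For the next $T_2$ rounds, post $\clip[\widetilde p(\x_t)+\eta\xi_t]$. Let $\widehat\para$ be the least-squares estimate from these rounds alone.

\paragraph{Stage 3: Committing.}
In all later rounds, post $\clip[p(\x_t;\widehat\para)]$.

\medskip\noindent
The algorithm stops at time $T$, whichever stage it is in. Ties in least squares are broken by any fixed measurable rule.

\section{Theoretical guarantees}\label{sec:main}

We state the two upper bounds as in \citet{CDFW}, then the lemma from which we derive them, and finally the lower bound.

\subsection{Dimension-free regret upper bound for long horizons}

\subsubsection{Assumptions}

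\begin{assumption}[Features]\label{a:feat}
For $\x\sim\mu$, we have $\|\x\|_{\psi_2}\le\sigma_x$ and $c_\Sigma\bI\preceq\E[\x\x^\top]\preceq C_\Sigma\bI$.
\end{assumption}

\begin{assumption}[Model parameters]\label{a:model}
There are constants $\ell,u,\bar\delta,b_1,b_2>0$ such that every $\x\in\X$ satisfies $p^\star(\x)\in[\ell+\bar\delta,u-\bar\delta]$ and $\x^\top\al^\star,\,-\x^\top\be^\star\in[b_1,b_2]$.
\end{assumption}

\begin{assumption}[Sufficient exploration]\label{a:expl}
There are constants $c_{\sf ac}>0$ and $\gamma\in(0,1)$ such that:
\begin{enumerate}
\item $\E[(\x^\top\bA\x)^2]\ge c_{\sf ac}\|\bA\|_F^2$ for every symmetric $\bA$ of rank at most $4$;
\item $\|\al^\star\|,\|\be^\star\|\ge\gamma$ and $|\al^{\star\top}\be^\star|\le(1-\gamma)\|\al^\star\|\|\be^\star\|$.
\end{enumerate}
\end{assumption}

\subsubsection{Main result}

\begin{theorem}[Dimension-free bound; \citealp{CDFW}, Theorem 1]\label{thm:free}
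Under Assumptions~\ref{a:feat}--\ref{a:expl}, there are constants $C,C_0,C_0',C_1$ with the following property. Let $T\ge C_1d^4\log^2T$, and run LetC with
\[
T_1=\big\lceil\sqrt T\log T\big\rceil,\qquad T_2=\Big\lceil\frac{T}{2d}\Big\rceil,\qquad
C_0\sqrt{\frac{d\log T}{\sqrt T}}\le\eta\le C_0'.
\]
Then, with probability at least $1-9T^{-2}$,
\[
\Reg(T)\le C\Big\{\sqrt T\log T+\frac{\eta^2T}{d}\Big\}.
\]
The same bound holds for $\E[\Reg(T)]$.
\end{theorem}

At the smallest admissible $\eta$, the bound is $O(\sqrt T\log T)$.

\subsection{Non-asymptotic regret upper bound for general horizons}

\subsubsection{Critical inequality}

For $\x\sim\mu$, let $\z^\star:=(\x,p^\star(\x)\x)$, $\bS^\star:=\E[\z^\star\z^{\star\top}]$ and $\lambda_k:=\lambda_k(\bS^\star)$. The \emph{degenerate dimension} at scale $\eta$ is
\begin{equation}\label{eq:dd}
\dd(\eta):=\sum_{k=1}^{2d}\min\Big\{\frac{\eta^2}{\lambda_k},1\Big\}
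=\sum_{k=1}^{2d}\frac{\eta^2}{\max\{\lambda_k,\eta^2\}} .
\end{equation}
Since $\z^\star$ is always orthogonal to $(\al^\star,2\be^\star)$, we have $\lambda_{2d}=0$ and $1\le\dd(\eta)\le2d$. After clearing denominators, the \emph{critical inequality} of \citet{CDFW} with constant $\kappa$ reads
\begin{equation}\label{eq:CI}
\eta^2\sqrt{\dd(\eta)\,T}\;\ge\;2\kappa\,d\log T .
\end{equation}

\subsubsection{Main theorem}

\begin{theorem}[General bound; \citealp{CDFW}, Theorem 2]\label{thm:main}
Under Assumptions~\ref{a:feat} and~\ref{a:model}, there are constants $\kappa,C,C_0',C_1$ with the following property. Let $T\ge C_1d\log^2T$, let $\eta\le C_0'$ satisfy \eqref{eq:CI}, and let $\dd$ be any number in $[\dd(\eta),2d]$. Run LetC with
\[
T_1=\Big\lceil\sqrt{\dd\,T}\,\log T\Big\rceil,\qquad T_2=\Big\lceil\frac{\dd}{2d}\,T\Big\rceil .
\]
Then, with probability at least $1-9T^{-2}$,
\[
\Reg(T)\le C\Big\{\sqrt{\dd\,T}\,\log T+\frac{\dd}{2d}\,\eta^2T\Big\}.
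\]
The same bound holds for $\E[\Reg(T)]$.
\end{theorem}

The proof of both theorems, in Appendix~\ref{app:ub}, works with $C_0'=\bar\delta/2$, $C_0=\sqrt{2\kappa}$ and any $C_1\ge1$. Taking $C_1$ large also ensures that an admissible $\eta$ exists, namely $\eta=C_0'$. For Theorem~\ref{thm:main}, this is because $\lambda_1\le(1+u^2)C_\Sigma$ gives $\dd(C_0')\ge cd$.

\subsubsection{Bracketing experiments}\label{sec:bracket}

A \emph{bracket} is a pair $(q,h)$, with $q:\X\to\R$ measurable and $h>0$, such that
\begin{equation}\label{eq:bracket}
\ell\;\le\;q(\x)-h\;\le\;p^\star(\x)\;\le\;q(\x)+h\;\le\;u\qquad\text{for all }\x\in\X .
\end{equation}

\begin{lemma}[Pricing accuracy after a bracketing experiment]\label{lem:bracket}
Under Assumptions~\ref{a:feat} and~\ref{a:model}, there are constants $K_1,K_2$ such that the following holds for $d\le T$. Fix a bracket $(q,h)$ and an integer $n$ with $nh^4\ge K_1dL$. Let $\bar\para$ be the least-squares estimate from $n$ rounds with prices $p_t=q(\x_t)+h\xi_t$, and let $\x\sim\mu$ be independent of these rounds. Then, with probability at least $1-9T^{-3}$,
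\begin{equation}\label{eq:key}
\min\big\{|p(\x;\bar\para)-p^\star(\x)|,\;u\big\}^2\;\le\;K_2\,\frac{\dd(h)\,L^2}{nh^2}.
\end{equation}
\end{lemma}

Stage 1 uses the widest bracket, $[\ell,u]$. The lemma shows that $\widetilde p$ is then within $\eta$ of $p^\star$ at the contexts of Stage 2. So the prices $\widetilde p\pm\eta$ enclose $p^\star$ there, and a simple coupling lets us apply the lemma again.

\paragraph{Comparison to \citet{CDFW}.}
The original argument uses four stage-specific lemmas (their Lemmas 4--7), four matrix deviation bounds and a Hanson--Wright-type inequality. For Stage 2, it cuts the spectrum at a level of order $\eta^2$. Small eigenvalues are handled by a coin-averaged empirical matrix, a two-case estimate and a separate covering argument. Large eigenvalues are handled by a second auxiliary matrix and its eigenspaces.

Here the two population inequalities \eqref{eq:two} replace this spectral analysis, along with the separate treatment of Stage 1. One matrix deviation bound remains, and the noise needs only scalar tail bounds. We keep four ideas from \citet{CDFW}: the three-stage decomposition of the regret, the trace of the inverse design as the measure of estimation error, the passage from parameter error to price error, and the rank-four matrix in Lemma~\ref{lem:spec}.

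\subsection{Minimax lower bound}

Let $\mathfrak M_{b_1,b_2,\rho_1,\rho_2}$ be the set of $\para=(\al,\be)$ such that $\x^\top\al,\,-\x^\top\be\in[b_1,b_2]$ for all $\x\in\X$, and
\[
\|\al\|^2\ge4\rho_1,\qquad\|\be\|^2\ge\rho_1,\qquad|\al^\top\be|\le\rho_2\|\al\|\|\be\| .
\]

\begin{theorem}[Lower bound]\label{thm:lb}
Suppose that $\mathfrak M_{2b_1,b_2/2,2\rho_1,\widetilde\rho_2}$ is nonempty for some $\widetilde\rho_2<\rho_2$. Let the contexts be fixed points of $\X$ or i.i.d.\ draws from $\mu$, and let the $\varepsilon_t$ be i.i.d.\ $\mathcal N(0,\sigma^2)$, independent of the contexts. Then every pricing policy satisfies
\[
\sup_{\para\in\mathfrak M_{b_1,b_2,\rho_1,\rho_2}}\E_{\para}[\Reg(T;\para)]\;\ge\;c\sqrt T,
\]
where $c>0$ depends only on $b_1,b_2,\sigma$.
\end{theorem}

\citet[Theorem 3]{CDFW} prove this for $T>d^6$, under further conditions on the contexts. Our proof is in Appendix~\ref{app:lb}.

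\section{Conclusion}\label{sec:con}

The guarantees for LetC follow from two properties of its exploratory prices: they enclose the optimal price, and they are a known distance $2h$ apart. The first makes the $k$-th eigenvalue of the design at least of order $\lambda_k$, and the second makes it at least of order $h^2$. These are the two terms of the maximum in \eqref{eq:dd}, which explains the form of the degenerate dimension. It would be interesting to carry the argument to generalized linear demand, where the index is still affine in the price.

\appendix

\section{Proof of the upper bounds}\label{app:ub}

We first derive the theorems from Lemma~\ref{lem:bracket} and the following estimate, which only Theorem~\ref{thm:free} needs. We then prove the two lemmas.

\begin{lemma}[Degenerate dimension under sufficient exploration]\label{lem:spec}
Under Assumptions~\ref{a:feat}--\ref{a:expl}, we have $\dd(\eta)\le4+Cd\eta^2$ for all $\eta>0$.
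\end{lemma}

\subsection{Proof of Theorems~\ref{thm:free} and~\ref{thm:main}}

Take $\kappa:=\max\{1,K_1,K_1/\bar\delta^2,2K_2/\bar\delta^2\}$, $C_0:=\sqrt{2\kappa}$, $C_0':=\bar\delta/2$ and $C_1\ge1$, so that $d\le T$. Put $m:=1$ for Theorem~\ref{thm:free} and $m:=\dd$ for Theorem~\ref{thm:main}. In both cases,
\begin{equation}\label{eq:tuning}
T_1=\lceil\sqrt{mT}\,L\rceil,\qquad T_2=\lceil mT/(2d)\rceil,\qquad\eta^2\sqrt{mT}\ge2\kappa dL .
\end{equation}
Hence $T_1\eta^2\ge\kappa dL^2$ and $T_2\eta^4\ge2\kappa^2dL^2\ge K_1dL$.

\paragraph{Step 1: The wide bracket.}
Stage 1 uses the bracket $q\equiv(\ell+u)/2$, $h=(u-\ell)/2$. Since $h\ge\bar\delta\ge\eta$, we have $T_1h^4\ge\bar\delta^2T_1\eta^2\ge K_1dL$, so Lemma~\ref{lem:bracket} applies. The right side of \eqref{eq:key} is at most $2K_2dL^2/(T_1\bar\delta^2)\le\eta^2<u^2$. Thus each round $t$ of Stage 2 satisfies
\begin{equation}\label{eq:pilot}
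|\widetilde p(\x_t)-p^\star(\x_t)|\le\eta
\end{equation}
with probability at least $1-9T^{-3}$.

\paragraph{Step 2: The narrow bracket.}
Now let $q(\x)$ be the projection of $\widetilde p(\x)$ onto $[p^\star(\x)-\eta,\,p^\star(\x)+\eta]$. Because $2\eta\le\bar\delta$, the pair $(q,\eta)$ is a bracket for every outcome of Stage 1. Consider an \emph{auxiliary run} of LetC with the same contexts, signs and noise, which uses $q$ in place of $\widetilde p$. Denote its prices by $p_t'$. In Stage 2 no clipping occurs, so $p_t'=q(\x_t)+\eta\xi_t$ and $|p_t'-p^\star(\x_t)|\le2\eta$.

Conditionally on Stage 1, the function $q$ is fixed and Lemma~\ref{lem:bracket} applies with $n=T_2$. Also, $|\clip[p]-p^\star(\x)|\le\min\{|p-p^\star(\x)|,u\}$ for all $p\in\R$. Thus each round $t$ of Stage 3 satisfies
\begin{equation}\label{eq:commit}
|p_t'-p^\star(\x_t)|^2\le K_2\,\frac{\dd(\eta)L^2}{T_2\eta^2}
\end{equation}
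with probability at least $1-9T^{-3}$.

\paragraph{Step 3: Summing the regret.}
By a union bound over at most $T$ rounds, all instances of \eqref{eq:pilot} and \eqref{eq:commit} hold with probability at least $1-9T^{-2}$. On this event $q(\x_t)=\widetilde p(\x_t)$ throughout Stage 2. The two runs therefore collect the same data and post the same prices, and \eqref{eq:regret} gives
\begin{equation}\label{eq:master}
\begin{split}
\Reg(T)&\le b_2\Big\{u^2T_1+4\eta^2T_2+K_2\,\frac{T\,\dd(\eta)L^2}{T_2\eta^2}\Big\}\\
&\le C\Big\{\sqrt{mT}\,L+\frac{m}{2d}\,\eta^2T+\frac{\dd(\eta)}{m}\cdot\frac{dL^2}{\eta^2}\Big\}.
\end{split}
\end{equation}
Since $\Reg(T)\le b_2u^2T$ always, the complementary event contributes at most $9b_2u^2/T$ to the expectation. So the last line also bounds $\E[\Reg(T)]$, after enlarging $C$.

It remains to absorb the third term into the first. By \eqref{eq:tuning}, $dL^2/\eta^2\le\sqrt{mT}\,L$. In Theorem~\ref{thm:main} we have $\dd(\eta)\le m$, which finishes the proof. In Theorem~\ref{thm:free} we have $m=1$, and Lemma~\ref{lem:spec} bounds the third term by $4\sqrt T\,L+Cd^2L^2$. This is $O(\sqrt T\,L)$ because $T\ge d^4L^2$. \qed

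\subsection{Proof of Lemma~\ref{lem:bracket}, pricing accuracy after a bracketing experiment}

The vectors $\z_1,\ldots,\z_n$ of the experiment are i.i.d. Let $\bS:=\E[\z_t\z_t^\top]$ and $\widehat\bS:=\frac1n\sum_{t=1}^n\z_t\z_t^\top$.

\paragraph{Step 1: Two endpoints control an affine function.}
Fix $\w=(\va,\vb)\in\R^{2d}$. For each context $\x$, consider the affine function $f(p):=\x^\top\va+p\,\x^\top\vb$, and let $M$ be the larger of the two values $|f(q(\x)\pm h)|$. Each endpoint is posted with probability $1/2$, so $\E[M^2]\le2\,\w^\top\bS\w$.

We have $|f|\le M$ between the endpoints, which are $2h$ apart. By \eqref{eq:bracket}, it follows that
\[
|f(p^\star(\x))|\le M,\qquad
|\x^\top\vb|\le\frac Mh,\qquad
|\x^\top\va|=|f(q(\x))-q(\x)\,\x^\top\vb|\le\frac{h+q(\x)}{h}M\le\frac{uM}{h}.
\]
Square these bounds and take expectations. The first gives $\w^\top\bS^\star\w\le\E[M^2]$, and the other two give $c_\Sigma\|\w\|^2\le(1+u^2)\,\E[M^2]/h^2$. Therefore
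\begin{equation}\label{eq:two}
\bS\succeq\frac12\,\bS^\star\qquad\text{and}\qquad\bS\succeq\frac{c_\Sigma}{2(1+u^2)}\,h^2\bI .
\end{equation}
Eigenvalues are monotone in the semidefinite order, so there is a constant $c_\star$ such that $\lambda_k(\bS)\ge2c_\star\max\{\lambda_k,h^2\}$ for every $k$.

\paragraph{Step 2: Estimation error.}
Prices lie in $[\ell,u]$, so $\|\z_t\|_{\psi_2}\le(1+u)\sigma_x$. Since $h\le u$, a large $K_1$ ensures $n\ge2d+3L$. Lemma~\ref{lem:cov} with $y=3L$ then gives, with probability at least $1-T^{-3}$,
\[
\|\widehat\bS-\bS\|\le C\sqrt{dL/n}\le Ch^2/\sqrt{K_1}\le c_\star h^2,
\]
where the last step again takes $K_1$ large. By Weyl's inequality, $s_k:=\lambda_k(\widehat\bS)\ge c_\star\max\{\lambda_k,h^2\}$ for every $k$.

Condition on contexts and signs for which this holds. Let $\bm e_1,\ldots,\bm e_{2d}$ be corresponding orthonormal eigenvectors of $\widehat\bS$. The normal equations give
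\[
\bm e_k^\top(\bar\para-\para^\star)=\frac{1}{ns_k}\sum_{t=1}^n\varepsilon_t\,\bm e_k^\top\z_t .
\]
Since $\sum_t(\bm e_k^\top\z_t)^2=ns_k$, this variable is sub-Gaussian with variance proxy $\sigma^2/(ns_k)$. Its square exceeds $8\sigma^2L/(ns_k)$ with probability at most $2T^{-4}$. Summing over $k$ and using \eqref{eq:dd}, we obtain
\begin{equation}\label{eq:param}
\|\bar\para-\para^\star\|^2\le\frac{8\sigma^2L}{n}\sum_{k=1}^{2d}\frac1{s_k}\le\frac{8\sigma^2}{c_\star}\cdot\frac{\dd(h)L}{nh^2},
\end{equation}
except with conditional probability at most $4dT^{-4}\le4T^{-3}$.

\paragraph{Step 3: Price error.}
Write $\bar\para-\para^\star=(\va,\vb)$, and set $\rho:=|\x^\top\va|+|\x^\top\vb|$ for the independent context $\x$ of the lemma. Since $\x^\top\al^\star+2p^\star(\x)\,\x^\top\be^\star=0$,
\[
p(\x;\bar\para)-p^\star(\x)=-\frac{\x^\top\va+2p^\star(\x)\,\x^\top\vb}{2\,(\x^\top\be^\star+\x^\top\vb)}
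\]
whenever the denominator is nonzero. If $\rho\le b_1/2$, the denominator has absolute value at least $b_1$. Otherwise $u\le2u\rho/b_1$. In either case,
\[
\min\big\{|p(\x;\bar\para)-p^\star(\x)|,\;u\big\}\le(1+2u)\rho/b_1 .
\]
By independence and Assumption~\ref{a:feat}, $|\x^\top\va|>\sigma_x\sqrt{3L}\,\|\va\|$ has probability at most $2T^{-3}$, and likewise for $\vb$. Outside these two events, $\rho^2\le6\sigma_x^2L\,\|\bar\para-\para^\star\|^2$. Together with \eqref{eq:param}, this proves \eqref{eq:key}, with total failure probability at most $(1+4+4)T^{-3}$. \qed

\subsection{Proof of Lemma~\ref{lem:spec}, degenerate dimension under sufficient exploration}

Consider the vectors $\w=(\va,\vb)$ such that $\va$ and $\vb$ are each orthogonal to both $\al^\star$ and $\be^\star$. They form a subspace of codimension $4$. For such $\w$, put $\bB:=2\be^\star\va^\top-\al^\star\vb^\top$ and $\bA:=\bB+\bB^\top$. Then $\bA$ has rank at most $4$, and
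\[
\x^\top\bA\x=4\,(\x^\top\be^\star)\,\{\x^\top\va+p^\star(\x)\,\x^\top\vb\}=4\,(\x^\top\be^\star)\,\w^\top\z^\star .
\]
Orthogonality gives $\bB^2=0$, so $\|\bA\|_F^2=2\|\bB\|_F^2$. By the second part of Assumption~\ref{a:expl} and the AM--GM inequality,
\begin{align*}
\|\bB\|_F^2&=4\|\be^\star\|^2\|\va\|^2+\|\al^\star\|^2\|\vb\|^2-4(\al^{\star\top}\be^\star)(\va^\top\vb)\\
&\ge\gamma\big\{4\|\be^\star\|^2\|\va\|^2+\|\al^\star\|^2\|\vb\|^2\big\}\ge\gamma^3\|\w\|^2 .
\end{align*}
Hence $16b_2^2\,\w^\top\bS^\star\w\ge\E[(\x^\top\bA\x)^2]\ge2c_{\sf ac}\gamma^3\|\w\|^2$. By the min--max principle, at most four eigenvalues of $\bS^\star$ lie below $c:=c_{\sf ac}\gamma^3/(8b_2^2)$. Each of these contributes at most $1$ to \eqref{eq:dd}, and every other eigenvalue contributes at most $\eta^2/c$. \qed

\section{Proof of the minimax lower bound: Theorem~\ref{thm:lb}}\label{app:lb}

Pick $\para_0=(\al_0,\be_0)\in\mathfrak M_{2b_1,b_2/2,2\rho_1,\widetilde\rho_2}$, and set
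\[
s:=\tfrac12T^{-1/4},\qquad\para_1:=\big((1+s)\al_0,\;(1+2s)\be_0\big).
\]
Both scale factors lie in $[1,2]$, so $\para_0,\para_1\in\mathfrak M_{b_1,b_2,\rho_1,\rho_2}$. Fix a policy, possibly randomized. Let $\Prob_i$ be the law of the history of contexts, prices and demands under $\para_i$, and view $\Reg_i:=\Reg(T;\para_i)$ as a function of that history.

\paragraph{The optimal prices are separated:}
For every $\x\in\X$,
\[
p(\x;\para_0)-p(\x;\para_1)=\frac{s}{1+2s}\,p(\x;\para_0)\ge\frac{sb_1}{b_2}.
\]
By \eqref{eq:regret}, every history therefore satisfies $\Reg_0+\Reg_1\ge\frac12b_1T(sb_1/b_2)^2=c_1\sqrt T$, where $c_1:=b_1^3/(8b_2^2)$.

\paragraph{Information costs regret:}
At context $\x$ and price $p$, the two mean demands differ by $2s\,(\x^\top\be_0)\{p-p(\x;\para_0)\}$. The chain rule for relative entropy and the bound $|\x^\top\be_0|\le b_2/2$ give
\[
\mathrm{KL}(\Prob_0\,\|\,\Prob_1)=\frac{2s^2}{\sigma^2}\,\E_0\sum_{t=1}^T(\x_t^\top\be_0)^2\{p_t-p(\x_t;\para_0)\}^2
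\le\frac{b_2}{4\sigma^2}\cdot\frac{\E_0[\Reg_0]}{\sqrt T}.
\]
If $\E_0[\Reg_0]\ge\sqrt T$, we are done. Otherwise, Lemma~\ref{lem:BH} yields
\[
\E_0[\Reg_0]+\E_1[\Reg_1]\ge\int(\Reg_0+\Reg_1)\min\{d\Prob_0,d\Prob_1\}\ge\frac{c_1}{2}\,e^{-b_2/(4\sigma^2)}\sqrt T,
\]
and one of the two expectations is at least half of this. \qed

\section{Technical lemmas}\label{app:tech}

\begin{lemma}[Sub-Gaussian sample covariance]\label{lem:cov}
Let $\z_1,\ldots,\z_n\in\R^{2d}$ be i.i.d., not necessarily centered, with $\|\z_t\|_{\psi_2}\le K$. If $y\ge1$ and $n\ge2d+y$, then with probability at least $1-e^{-y}$,
\[
\Big\|\frac1n\sum_{t=1}^n\z_t\z_t^\top-\E[\z_1\z_1^\top]\Big\|\le CK^2\sqrt{\frac{2d+y}{n}},
\]
where $C$ is an absolute constant.
\end{lemma}

\begin{proof}
This is standard \citep[Theorem 5.39 and Remark 5.40]{Ver}, and we recall the argument. Call the difference $\bm M$. The unit sphere has a $1/4$-net of at most $9^{2d}$ points, and $\|\bm M\|\le2\max|\w^\top\bm M\w|$ over this net. For each unit $\w$, Bernstein's inequality for the sub-exponential variables $(\w^\top\z_t)^2$ gives $\Prob(|\w^\top\bm M\w|>K^2r)\le2e^{-cn\min\{r^2,r\}}$. Take $r=C\sqrt{(2d+y)/n}$ with $C$ large, and apply a union bound.
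\end{proof}

The last lemma is used only for the lower bound.

\begin{lemma}[Bretagnolle--Huber inequality; \citealp{Tsy}, Lemma 2.6]\label{lem:BH}
Any two probability measures $P,Q$ on the same space satisfy $\int\min\{dP,dQ\}\ge\frac12\exp\{-\mathrm{KL}(P\,\|\,Q)\}$.
\end{lemma}

\end{document}
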